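\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\md}{\mathrm{md}}
\newcommand{\mw}{\mathrm{mw}}
\newcommand{\mr}{\mathrm{mr}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\dd}{\mathrm{d}_\Diamond}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Excluded Minors for Parameterized Modal Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Satisfiability in the modal logic K is known to be FPT when the number of variables $v$ is combined with the modality depth, the diamond dimension or the modal width. We ask which other restrictions on the arrangement of the modal operators have this effect. The skeleton of a formula in negation normal form is the layered graph of its boxes and diamonds. We answer the question for every class of skeletons that is closed under minors, that is, under taking subskeletons and erasing levels. If a new measure, the modal rank, is bounded on the class, then satisfiability takes linear time for every fixed $v$. Otherwise the class contains one of four explicit families of trees, and the problem is NP-hard with a single variable. In particular, it suffices to bound $v$ and the nesting depth $b$ of the boxes alone. For fixed $v\ge 1$ the dependence on $b$ is a tower of height $2b+O(1)$, and this height is optimal up to an additive constant unless P=NP. We also lower the running time for modal width $w$ to $2^v3^w$ times a polynomial, and show that both bases are optimal under the Strong Exponential Time Hypothesis.
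\end{abstract}

\section{Introduction}

This paper is about the satisfiability problem of the basic modal logic K for formulae with few propositional variables. Several structural restrictions are known to make this problem tractable. Our aim is to find what they have in common and how far they can be relaxed.

Ladner \cite{lad} proved that satisfiability in K is PSPACE-complete. Halpern \cite{halpern} showed that it remains so with one variable, but that it takes linear time once both the number of variables $v$ and the modality depth are bounded. In the language of parameterized complexity \cite{fg}, the problem is fixed-parameter tractable (FPT) for these two parameters: it can be solved in time polynomial in the input, multiplied by a computable function of the parameters.

The parameterized study of the problem was begun by Achilleos, Lampis and Mitsou \cite{alm}. They proved that the dependence on the depth must be a tower of exponentials unless P=NP, and they introduced two other measures to be used together with $v$. For the diamond dimension they gave a doubly exponential algorithm. For the modal width $w$ they gave an algorithm with running time $2^{2v+3w}|\phi|^{O(1)}$. The journal version \cite{almj} adds lower bounds based on the Exponential Time Hypothesis. They observe that their measures are incomparable, and they liken the situation to that of width measures of graphs.

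Other work restricts the Boolean structure of the formula. Praveen \cite{praveen} combines the modality depth with the treewidth of an incidence graph. De Haan \cite{dehaan} counts unions and full existential restrictions in the description logic $\mathcal{ALC}$. Hemaspaandra, Schnoor and Schnoor \cite{hss} classify the fragments given by a set of Boolean connectives and modal operators; see \cite{survey} for a recent survey of such classifications.

For graphs we have more than a list of useful measures. By the excluded grid theorem \cite{rs}, a minor-closed class either has bounded treewidth or contains all grids, and this explains where many problems turn hard. It is natural to ask for the corresponding statement about modal formulae. Is there one measure that accounts for all the tractable arrangements of boxes and diamonds, and what takes the place of the grids? We are not aware of earlier work on this question.

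\medskip\noindent\textit{\textbf{Our contribution}}
We record the modal structure of a formula in negation normal form in its \emph{skeleton}. This graph has one node for each distinct box or diamond at each depth, and it forgets the Boolean connectives and the literals. A minor of a skeleton is obtained by deleting parts of it and by erasing whole levels. For example, the skeletons of depth at most $d$ form a minor-closed class, and so do the skeletons with at most $w$ nodes on each level.

We first define the \emph{modal rank} of a skeleton and prove that satisfiability is FPT, and linear in the formula size, when parameterized by $v$ and the rank (Theorem~\ref{thm:rank}). The rank is at most the depth and at most the width. After a truncation that preserves satisfiability it is also at most the diamond dimension. The algorithm is of a familiar kind. It works level by level, as in \cite{psv,alm}, and it keeps only maximal sets, as antichain algorithms for automata do \cite{ddhr}. The work lies in showing that few sets are maximal. For this we merge two models along a bounded bisimulation, a construction known from uniform interpolation \cite{visser}. The new ingredient is a majority vote, which decides on each branch which of the two models is continued.

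Our main result is that, for minor-closed classes of skeletons, there are no other tractable cases unless P=NP (Theorem~\ref{thm:main}). A minor-closed class of unbounded rank contains one of four families of trees, and each family makes satisfiability NP-hard with one variable. Three of the families contain many long disjoint chains of boxes, as one would expect. The fourth has only one long chain of boxes, and yet it gives a PSPACE-complete problem.

We then look more closely at two special cases. Halpern's theorem turns out to remain true when only the nesting of boxes is bounded and diamonds nest freely. Each nested box costs two exponentials, and this cannot be avoided unless P=NP (Theorems~\ref{thm:bdup} and~\ref{thm:bdlow}). In the same way, only boxes need to be counted in the width. With $b$ boxes per level we obtain time $2^{v+b}|\phi|^{O(1)}$, and for modal width $w$ we obtain $2^v3^w|\phi|^{O(1)}$. Under the Strong Exponential Time Hypothesis (SETH) none of these bases can be lowered (Theorems~\ref{thm:bwup} and~\ref{thm:bwlow}).

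\medskip\noindent\textit{\textbf{Notation}}
We use Kripke semantics with an arbitrary accessibility relation. Unless we say otherwise, formulae are in negation normal form (NNF), so they are built from literals, $\top$ and $\bot$ by $\land,\lor,\Box,\Diamond$. We call $\Box\psi$ a \emph{box}, $\Diamond\psi$ a \emph{diamond}, and $\psi$ the \emph{body} of either. We write $\overline\psi$ for the NNF of $\neg\psi$, and $V$ for the set of the $2^v$ valuations of the variables of the input formula.

The measures of \cite{alm} are as follows. The modality depth $\md$ is the largest number of nested modal operators. The modal width $\mw$, which is defined for formulae with arbitrary negations, is the largest number of distinct bodies at one nesting depth. The diamond dimension $\dd$ is $0$ on literals and constants, takes the sum at $\land$ and the maximum at $\lor$, is unchanged by $\Box$, and grows by one at $\Diamond$. The box dimension of $\phi$ is $\dd(\overline\phi)$. We also use the functions
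\[
\tow(0)=0,\quad \tow(t+1)=2^{\tow(t)},\qquad f_c(0)=2^c,\quad f_c(t+1)=2^{c+f_c(t)}.
\]

We need two classical theorems. By Ramsey's theorem, for all $k$ and $m$ there is a computable $\ell$ such that every $2$-colouring of the $k$-subsets of an $\ell$-set is constant on the $k$-subsets of some $m$-set. Repeated application handles several colourings at once. By Menger's theorem, if a directed graph does not have $k$ node-disjoint paths from one set of nodes to another, then some set of fewer than $k$ nodes meets all such paths.

\section{Modal Rank} \label{sec:rank}

In this section we define skeletons and their rank, and we show that satisfiability is easy when $v$ and the rank are bounded.

\begin{definition}
A \emph{skeleton} is a finite directed graph whose nodes are divided into levels $0,1,\ldots,d$, with every arc going from one level to the next. Level $0$ consists of a single node, the root. Every other node has at least one parent and is labelled $\Box$ or $\Diamond$.

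The skeleton $\sk(\phi)$ of a formula is built as follows. The body of the root is $\phi$. The children of a node are the boxes and diamonds that occur in its body outside the scope of any modal operator. Equal formulae on the same level are represented by the same node.
\end{definition}

Levels beyond $d$ are regarded as empty, and all paths are directed. We identify a node of $\sk(\phi)$ with its formula when we speak of its truth. Since $\phi$ is in NNF, the body of a node is a monotone function of its children once the valuation is fixed. We refer to this fact as \emph{monotonicity}.

\begin{definition}
A \emph{$k$-relay} in a skeleton consists of levels $l_1<\cdots<l_k$, each of which contains a diamond, and of $k$ groups of paths. For each $j$, group $j$ consists of $k$ paths from the root to level $l_k$ which
\begin{itemize}
\item pass through boxes on the levels $l_1,\ldots,l_j$, and
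\item are pairwise disjoint on level $l_j$ and on all later levels.
\end{itemize}
The \emph{modal rank} of the skeleton is the largest $k$ for which it has a $k$-relay, or $0$ if it has none. We write $\mr(\phi)$ for the modal rank of $\sk(\phi)$.
\end{definition}

Paths from different groups may intersect freely. The idea behind the definition is that diamonds create successors, while boxes impose conditions on all of them. In a relay, the boxes on the levels $l_1,\ldots,l_{j-1}$ reach every branch created on those levels. On level $l_j$ they can therefore impose many separate conditions, each of which looks as far ahead as level $l_k$.

Let the \emph{box depth} $\md_\Box(\phi)$ be the largest number of boxes on a path of $\sk(\phi)$, and let the \emph{box width} $\mw_\Box(\phi)$ be the largest number of boxes on a level. The last group of a relay shows that
\[
\mr(\phi)\le\md_\Box(\phi)\le\md(\phi),\qquad \mr(\phi)\le\mw_\Box(\phi)\le\mw(\phi).
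\]
The diamond dimension depends on the Boolean connectives, so it is not a function of the skeleton. It is covered after a simple preprocessing step.

\begin{lemma}
Suppose that $\dd(\phi)\le k$. Obtain $\phi'$ by replacing the boxes on level $k+1$ by $\top$ and the diamonds on that level by $\bot$. Then $\mr(\phi')\le k$, and $\phi'$ is satisfiable if and only if $\phi$ is.
\end{lemma}

\begin{proof}
The argument of \cite{alm} shows that a satisfiable formula of diamond dimension at most $k$ has a tree model of height at most $k$. Indeed, in a satisfying state we can choose true disjuncts until we are left with true literals, boxes and diamonds which together imply the formula and whose dimensions sum to at most $k$. If there is no diamond among them, one state without successors suffices. Otherwise each diamond needs one successor, which must satisfy its body and the bodies of the chosen boxes. This conjunction is satisfiable and has dimension at most $k-1$, so induction applies.

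Since $\md(\phi')\le k$, we have $\mr(\phi')\le k$, and $\phi'$ too has a tree model of height at most $k$ if it is satisfiable. At the root of such a tree $\phi$ and $\phi'$ have the same truth value. \qed
\end{proof}

We now describe the algorithm. Fix a formula $\phi$. For $i\ge1$, the \emph{$i$-profile} of a state is the set of nodes on level $i$ that are true in it. Let $T_i$ be the set of $i$-profiles that are maximal under inclusion among the $i$-profiles of all states of all Kripke structures. If level $i$ has no diamond then $|T_i|=1$, because a state without successors satisfies every box.

\begin{lemma} \label{lem:alg}
We have $|T_i|\le 2^{2^v|T_{i+1}|}$ for all $i\ge1$. The satisfiability of $\phi$ can be decided in time $2^{O(2^vt)}|\phi|$, where $t=\max_i|T_i|$.
\end{lemma}

\begin{proof}
Let $a\in V$ and let $\tau$ be an $(i+1)$-profile. Say that $(a,\tau)$ \emph{supports} a node on level $i$ if the body of the node evaluates to true when the variables are set by $a$ and exactly the children in $\tau$ are true. Some state has both valuation $a$ and profile $\tau$: take a state with profile $\tau$ and add a new state with the same successors and valuation $a$.

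For a set $Z$ of such pairs, let $\pi(Z)$ consist of the boxes on level $i$ supported by every pair in $Z$ and the diamonds on level $i$ supported by some pair in $Z$. This is the $i$-profile of a state whose successors realize exactly the pairs in $Z$. By monotonicity, enlarging the profiles in $Z$ can only enlarge $\pi(Z)$. Hence $T_i$ consists of the maximal sets among the $\pi(Z)$ with $Z\subseteq V\times T_{i+1}$. This gives the inequality.

Starting from $T_{\md(\phi)+1}=\{\emptyset\}$, we compute the sets $T_i$ in this way. The formula is satisfiable if and only if some pair in $V\times T_1$ supports the root. The work on one level is $2^{O(2^vt)}$ times the size of the Boolean parts of its bodies, and these sizes sum to $O(|\phi|)$. There is no need to detect equal subformulae, since treating their occurrences separately does not change the number of maximal profiles. \qed
\end{proof}

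The inequality alone allows $|T_i|$ to grow by one exponential on every level. The next lemma bounds $|T_i|$ by looking at a window of levels only, whatever the formula does after the window.

\begin{lemma} \label{lem:merge}
Let $k\ge1$ and $1\le i\le e$, and let $H\subseteq\{i,\ldots,e\}$ have $2k-1$ elements. Call a node $u$ \emph{rich} if some path from the root to $u$ has at least $k$ boxes on levels in $H$, counting $u$ itself. Suppose that a set of nodes $X$ meets every path that leads from a rich box on a level in $H$ to level $e$. Then
\[
|T_i|\le f_{v+|X|}(e-i+1).
\]
\end{lemma}

\begin{proof}
Fix a Kripke structure $\M$ in which all members of $T_i$ are realized. We define equivalence relations $\sim_{e+1},\ldots,\sim_i$ on its states. Put $x\sim_{e+1}y$ if $x$ and $y$ have the same valuation. For $j\le e$, put $x\sim_jy$ if
\begin{itemize}
\item $x$ and $y$ have the same valuation,
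\item they agree on the nodes of $X$ on level $j$, and
\item every successor of either is $\sim_{j+1}$-equivalent to a successor of the other.
\end{itemize}
The relation $\sim_j$ has at most $f_{v+|X|}(e+1-j)$ classes.

Suppose that $x\sim_jy$ with $j\le e$, and that $X$ meets every path from the node $u$ on level $j$ to level $e$. Then $x$ and $y$ agree on $u$. This is clear if $u\in X$. Otherwise $j<e$ and every child of $u$ has the same property as $u$. By downward induction, $\sim_{j+1}$-equivalent states agree on these children, hence on the body of $u$, and the third condition applies. In particular,
\begin{equation} \label{eq:agree}
\text{if $j\in H$ and $x\sim_jy$, then $x$ and $y$ agree on all rich boxes on level $j$.}
\end{equation}

We will show that any two $\sim_i$-equivalent states can be merged into a state whose $i$-profile contains both of theirs. We call $+1$ and $-1$ the two \emph{sides}. For an integer $c$, which will count votes, let $\lead(c)=+1$ if $c\ge0$ and $\lead(c)=-1$ otherwise. Add to $\M$ a new state $(j,\mathbf y,c)$ for every $j\in\{i,\ldots,e+1\}$, every pair $\mathbf y=(y_{+1},y_{-1})$ of old states with $y_{+1}\sim_jy_{-1}$, and every integer $c$. Its valuation is the common valuation of the pair. Its successors are defined as follows.
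\begin{itemize}
\item If $j\le e$, they are all the new states $(j+1,\mathbf z,c')$ such that $z_s$ is a successor of $y_s$ for both sides $s$, and such that $c'=c\pm1$ if $j\in H$ and $c'=c$ if $j\notin H$.
\item If $j=e+1$, they are the successors of $y_{\lead(c)}$ in $\M$.
\end{itemize}
Thus $(e+1,\mathbf y,c)$ satisfies the same formulae as $y_{\lead(c)}$. For $j\le e$, every successor $z_s$ of $y_s$ can be completed to a pair $\mathbf z$ as above, by the definition of $\sim_j$. To \emph{follow} $z_s$ will mean to move to $(j+1,\mathbf z,c')$ for such a pair, with $c'=c+s$ if $j\in H$ and $c'=c$ otherwise.

\medskip\noindent\emph{Claim 1.} If a rich node $u$ on level $j$ is true in $y_{\lead(c)}$, then it is true in $(j,\mathbf y,c)$.

\smallskip
We use downward induction on $j$. The case $j=e+1$ is clear, so let $j\le e$ and $s=\lead(c)$. All children of $u$ are rich. By induction and monotonicity, a successor $(j+1,\mathbf z,c')$ satisfies the body of $u$ whenever $z_{\lead(c')}$ does.

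If $u$ is a diamond, we follow a successor of $y_s$ that satisfies the body. Side $s$ keeps the lead, so we reach a witness for $u$. If $u$ is a box and $j\notin H$, then $s$ leads in every successor, and $z_s$ satisfies the body. If $u$ is a box and $j\in H$, then by (\ref{eq:agree}) it is true in both $y_{+1}$ and $y_{-1}$. So in every successor both $z_{+1}$ and $z_{-1}$ satisfy the body, and it does not matter which side leads. This proves the claim.

\medskip\noindent\emph{Claim 2.} Let $P$ be a path from the root to a node $u$ on level $j$. Suppose that $P$ has $m$ diamonds and $b$ boxes on the levels of $H$ that are smaller than $j$, with $b<k$. If $s$ is a side with $sc\ge m-b$ and $u$ is true in $y_s$, then $u$ is true in $(j,\mathbf y,c)$.

\smallskip
Again we use downward induction. If $j=e+1$ then $m+b=2k-1$, so $m-b\ge1$ and $s=\lead(c)$, and we are done.

Let $j\le e$. If $u$ is a box, $j\in H$ and $b=k-1$, then $u$ is rich. By (\ref{eq:agree}) it is true on both sides, and Claim 1 applies. In all other cases, extend $P$ to any child of $u$ and let $m',b'$ be the new counts. Then $b'<k$. By induction and monotonicity, a successor $(j+1,\mathbf z,c')$ satisfies the body of $u$ whenever $z_s$ does and $sc'\ge m'-b'$. If $j\notin H$ then $c$, $m$ and $b$ do not change, and the claim follows for both kinds of node. If $j\in H$ and $u$ is a diamond, we follow a witness on side $s$, which raises both $sc$ and $m-b$ by one. If $j\in H$ and $u$ is a box, then $m-b$ falls by one, while $sc$ falls by at most one in every successor. This proves the claim.

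\medskip
Now let $x_{+1}\sim_ix_{-1}$. No level of $H$ is smaller than $i$, so Claim 2 applies to $(i,\mathbf x,0)$ with $m=b=0$ and with either side. The $i$-profile of this state therefore contains the $i$-profiles of both $x_{+1}$ and $x_{-1}$. It follows that each class of $\sim_i$ realizes at most one maximal profile. \qed
\end{proof}

\begin{theorem} \label{thm:rank}
There is a computable function $g$ such that the satisfiability in K of an NNF formula $\phi$ with $v$ variables can be decided in time $g(v,\mr(\phi))\cdot|\phi|$.
\end{theorem}

\begin{proof}
Let $k=\mr(\phi)+1$. Choose $\ell$ so that every $2$-colouring of the $k$-subsets of an $\ell$-set has a homogeneous set of size $2k-1$. By Lemma~\ref{lem:alg} it is enough to prove that $|T_i|\le f_{v+k4^k}(\ell)$ for every $i\ge1$.

Let $e=i+\ell-1$. If some level $j\in\{i,\ldots,e\}$ has no diamond, then $|T_j|=1$, and Lemma~\ref{lem:alg} gives $2^v|T_i|\le f_v(j-i)$. So assume that each of these levels has a diamond.

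For a $k$-subset $J$ of $\{i,\ldots,e\}$, consider the paths from the root to level $\max J$ that have boxes on all levels of $J$, and let $U_J$ be the set of their last nodes. Call $J$ \emph{heavy} if there are $k$ disjoint paths from $U_J$ to level $e$, and \emph{light} otherwise. Let $H=\{h_1<\cdots<h_{2k-1}\}$ be homogeneous.

Suppose that the $k$-subsets of $H$ are heavy. For $j=1,\ldots,k$ put $l_j=h_{k-1+j}$ and $J_j=\{h_j,\ldots,h_{k-1+j}\}$. The set $J_j$ contains $l_1,\ldots,l_j$, and its maximum is $l_j$. Take $k$ disjoint paths from $U_{J_j}$ to level $e$, cut them off at level $l_k$, and extend them back to the root through boxes on the levels of $J_j$. Taking these paths as group $j$ gives a $k$-relay, contrary to the choice of $k$.

So every $k$-subset $J$ of $H$ is light, and by Menger's theorem fewer than $k$ nodes meet all paths from $U_J$ to level $e$. Let $X$ be the union of these sets of nodes, so that $|X|\le k4^k$. A rich box on a level in $H$ belongs to some $U_J$: let $J$ consist of the last $k$ levels of $H$ on which a path witnessing its richness has boxes. Hence Lemma~\ref{lem:merge} applies and gives the bound. \qed
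\end{proof}

The rank is used only in the analysis. The algorithm never has to compute it, or to find $H$ and $X$.

\section{Excluded Minors} \label{sec:minors}

We now prove a converse to Theorem~\ref{thm:rank}. We first show that a skeleton of large rank contains one of four trees, and then that each of the four can encode a hard problem.

\begin{definition}
A \emph{minor} of a skeleton is a skeleton obtained from it, up to isomorphism, by repeating the following operations:
\begin{itemize}
\item Pass to a \emph{subskeleton}, that is, a subgraph which contains the root and in which every other node still has a parent.
\item \emph{Erase} a level $i\ge1$: join each node on level $i-1$ to all its grandchildren, delete the nodes on level $i$, and renumber the later levels.
\end{itemize}
\end{definition}

The second operation corresponds to striking out the modal operators at one depth of a formula. It turns every path into a path, by omitting its node on the erased level.

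A \emph{leg} of shape $o_1\cdots o_t$ at a node $u$ is a path of $t$ new nodes, labelled $o_1,\ldots,o_t$, whose first node is a child of $u$. For a given $k$, a \emph{bundle} consists of $k$ legs $\Box^k$ at the root. A \emph{spine} is one leg $\Box^{k-1}$ at the root; we call its nodes $\sigma_1,\ldots,\sigma_{k-1}$ and the root $\sigma_0$. The four trees are the following.
\begin{itemize}
\item $A_k$ has a bundle and a leg $\Diamond^k$ at the root.
\item $B_k$ has a bundle and, for $t=1,\ldots,k$, a leg $\Box^{t-1}\Diamond$ at the root.
\item $C_k$ has a bundle, a spine and, for $t=1,\ldots,k$, a leg $\Diamond$ at $\sigma_{t-1}$.
\item $D_k$ has a spine and, for $t=1,\ldots,k$, $k$ legs $\Box\Diamond^{k-t}$ at $\sigma_{t-1}$.
\end{itemize}
Each tree is a subskeleton of the next one in its family. Let $\mathcal A$ be the class of all minors of the trees $A_k$, and define $\mathcal B$, $\mathcal C$ and $\mathcal D$ likewise. All four classes have unbounded rank. In the first three trees the bundle serves as every group of a $k$-relay, and $D_k$ has a $(k-1)$-relay on the levels $2,\ldots,k$.

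In the next two proofs $P(r)$ denotes the node of a path $P$ on level $r$, and paths from the root are called disjoint if they share only the root.

\begin{lemma} \label{lem:bundle}
For every $k$ there is an $n\ge k$ with the following property. If a skeleton has a diamond on each of the levels $1,\ldots,n$ and has $n$ disjoint paths of shape $\Box^n$ from the root, then it has $A_k$, $B_k$ or $C_k$ as a minor.
\end{lemma}

\begin{proof}
For each $t\le n$ choose a path $P_t$ from the root to a diamond on level $t$. Colour a pair $r<t$ by the label of $P_t(r)$. Colour a triple $r<t<t'$ according to whether $P_t(r)=P_{t'}(r)$. Choose $n\ge k^2+k$ so large that some $k$ levels are homogeneous for both colourings. Erase all other levels, and renumber the remaining levels and their paths as $1,\ldots,k$.

If the colour of the pairs is $\Diamond$, then $P_k$ is the leg $\Diamond^k$ of $A_k$. Otherwise each $P_t$ has shape $\Box^{t-1}\Diamond$. By the homogeneity of the triples, the boxes $P_t(r)$ with $t>r$ are either distinct for every $r$ or equal for every $r$. In the first case the paths are the legs $\Box^{t-1}\Diamond$ of $B_k$. In the second they form the spine of $C_k$ together with its diamonds.

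The paths $P_t$ use at most $k^2$ nodes besides the root. So at least $k$ of the $n$ disjoint paths of boxes avoid them, and these form the bundle. \qed
\end{proof}

\begin{theorem} \label{thm:minor}
For every $k$ there is an $N$ such that every skeleton of modal rank at least $N$ has $A_k$, $B_k$, $C_k$ or $D_k$ as a minor.
\end{theorem}

\begin{proof}
Take $n$ from Lemma~\ref{lem:bundle} and put $q=n+k^3+2k$. We choose $m$ sufficiently large in terms of $n$, and then $N\ge m$ sufficiently large in terms of $m$ and $q$. Given an $N$-relay, keep its first $m$ levels and groups, and erase all other levels of the skeleton. Now every level $1,\ldots,m$ contains a diamond. Group $t$ consists of $N$ paths from the root to level $m$, which have boxes on the levels $1,\ldots,t$ and are pairwise disjoint from level $t$ on.

We first make each group uniform. Among any $M$ paths, at least half have the same label on a given level. Among those, at least $\sqrt{M/2}$ either all use the same node on that level or use pairwise different nodes. We apply this to each of the $m$ levels in turn. If $N$ is large enough, we can keep $q$ paths in every group. The paths of a group now have the same shape, and on each level they either all coincide or are pairwise different. In the latter case we say that the group is \emph{spread} on that level.

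Choose one path $P_t$ from each group $t$. For $r<t<t'$ consider three questions.
\begin{enumerate}
\item Does group $r$ have boxes on level $t$?
\item Is group $t$ spread on level $r$?
\item Is $P_t(r)\ne P_{t'}(r)$?
\end{enumerate}
If $m$ is large enough, Ramsey's theorem gives $2n$ levels on which each question always has the same answer. Erase the other levels, discard their groups and renumber.

If the answer to the first question is yes, then group $1$ consists of $q\ge n$ disjoint paths of boxes. If the answer to the second is yes, the same is true of group $2n$. If the answer to the third is yes, then $P_{n+1},\ldots,P_{2n}$ are disjoint paths of boxes on the levels $1,\ldots,n$. In these three cases Lemma~\ref{lem:bundle} finishes the proof.

Suppose that all three answers are no. Then the paths of group $t$ have shape $\Box^t\Diamond^{2n-t}$. Moreover, for each $r<2n$, all paths of all groups $t>r$ pass through one and the same box $\sigma_r$ on level $r$. Delete the levels after $k$. The nodes $\sigma_1,\ldots,\sigma_{k-1}$ form a spine, and for $t\le k$ group $t$ offers $q$ pairwise disjoint paths of shape $\Box\Diamond^{k-t}$ starting at children of $\sigma_{t-1}$. We go through the groups and select from each $k$ of these paths that avoid the spine and all earlier selections. Fewer than $k^3+k$ nodes have to be avoided, and each of them rules out at most one path of the current group, so this is possible. The result is $D_k$. \qed
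\end{proof}

We turn to hardness. For a class $\mathcal S$ of skeletons, let $\mathrm{SAT}(\mathcal S)$ be satisfiability in K restricted to NNF formulae with $\sk(\phi)\in\mathcal S$. Membership of the skeleton in $\mathcal S$ is a promise, which our reductions keep.

It is convenient to treat different occurrences of a subformula as different nodes, so that the skeleton is a tree. This is harmless. Number the occurrences of modal operators, and replace the body $\psi$ of the $j$-th one by $\psi\land(\top\land\cdots\land\top)$ with $j$ copies of $\top$. In polynomial time we get an equivalent formula whose modal subformulae are all distinct. We apply this padding tacitly in the next two lemmata. Both use the standard device of storing different Boolean variables at different depths of a model; compare \cite{ss,halpern,poor}.

\begin{lemma} \label{lem:np}
$\mathrm{SAT}(\mathcal A)$, $\mathrm{SAT}(\mathcal B)$ and $\mathrm{SAT}(\mathcal C)$ are NP-complete, even for formulae with one variable.
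\end{lemma}

\begin{proof}
These skeletons have at most one diamond on each level. In a tree model we may therefore keep at most one successor of each state, namely a witness for that diamond if it is true. So a satisfiable formula has a model which is a path of length at most $\md(\phi)$, and the problems are in NP.

Let $F$ be a CNF formula on $x_1,\ldots,x_n$. Obtain $F'$ by replacing each literal $x_j$ by $\Box^jp$ and each literal $\neg x_j$ by $\Box^j\neg p$. Put $\gamma_1=\Diamond\top$ and $\gamma_{t+1}=\Diamond\top\land\Box\gamma_t$. For large $k$, the skeletons of
\[
F'\land\Diamond^n\top,\qquad F'\land\bigwedge_{t=1}^n\Box^{t-1}\Diamond\top,\qquad F'\land\gamma_n
\]
are subskeletons of $A_k$, $B_k$ and $C_k$ respectively. Each of the three formulae forces a walk $y_0,\ldots,y_n$ from a state $y_0$ where it holds. Giving $x_j$ the value of $p$ in $y_j$ then satisfies $F$. Conversely, a path whose states $y_1,\ldots,y_n$ spell out a satisfying assignment is a model of all three. \qed
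\end{proof}

This reduction is not available in $\mathcal D$, which has no bundles. There we use the spine to make all the descendants of a state at a certain depth agree on $p$. A chain of diamonds leading to that depth then does the work of a chain of boxes.

\begin{lemma} \label{lem:pspace}
$\mathrm{SAT}(\mathcal D)$ is PSPACE-complete, even for formulae with one variable.
\end{lemma}

\begin{proof}
Membership follows from \cite{lad}. For hardness, let $\Phi=Q_1x_1\cdots Q_nx_n\,F$ be a quantified Boolean formula with $F$ in CNF. The value of $x_j$ will be stored at depth $n+j$. For $t\le n+j$ put
\[
L_t(x_j)=\Diamond^{n+j-t}p,\qquad L_t(\neg x_j)=\Diamond^{n+j-t}\neg p.
\]
For $0\le t<2n$ let $\theta_t$ be the conjunction of the following formulae:
\begin{enumerate}
\item $\Diamond\top$;
\item $\Box L_{t+1}(x_j)\lor\Box L_{t+1}(\neg x_j)$, for every variable $x_j$ with $j\le t<n+j$;
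\item $L_t(x_{t+1})\land L_t(\neg x_{t+1})$, if $t<n$ and $Q_{t+1}=\forall$;
\item $F$ with each literal $\lambda$ replaced by $L_n(\lambda)$, if $t=n$.
\end{enumerate}
The reduction outputs $\phi=\theta_0\land\Box(\theta_1\land\Box(\cdots\land\Box\theta_{2n-1}))$.

The skeleton of $\phi$ is a spine with legs of the shapes $\Diamond^r$ and $\Box\Diamond^r$, all of which end by level $2n$. Erasing the odd levels of $D_{2k}$ leaves a spine $\sigma_0,\ldots,\sigma_{k-1}$ with $2k$ legs $\Diamond^{k-t}$ and $2k$ legs $\Box\Diamond^{k-t-1}$ at each $\sigma_t$. For large $k$ this tree contains $\sk(\phi)$, so $\sk(\phi)\in\mathcal D$.

Suppose that $\Phi$ is true. Take the tree of height $n$ of a winning strategy for the existential player. Attach to each leaf a path of $n$ further states, and make $p$ true in the $j$-th of them exactly if $x_j$ is true at that leaf. If a state has depth $t$ with $j\le t<n+j$, then all its descendants at depth $n+j$ agree on $p$. As every branch reaches depth $2n$, this gives item 2. The other items hold by construction, so the root satisfies $\phi$.

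Conversely, take a tree model of $\phi$. Every state at depth $t<2n$ satisfies $\theta_t$. We claim that for $j\le t\le n+j$ every state at depth $t$ satisfies exactly one of $L_t(x_j)$ and $L_t(\neg x_j)$, and so assigns a value to $x_j$. We also claim that, if $t<n+j$, all its successors assign the same value as it does. For $t=n+j$ the two formulae are $p$ and $\neg p$. For smaller $t$, item 2 and downward induction show that all successors assign one common value. By item 1 there is a successor, so the state itself assigns this value and not the other.

Each state at depth $t\le n$ thus carries an assignment to $x_1,\ldots,x_t$. If $t<n$, the state has successors and they all extend its assignment. By item 3, both extensions occur when $x_{t+1}$ is universal. By item 4, the assignments at depth $n$ satisfy $F$. Hence $\Phi$ is true. \qed
\end{proof}

\begin{theorem} \label{thm:main}
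For every minor-closed class $\mathcal S$ of skeletons, exactly one of the following holds.
\begin{enumerate}
\item $\mathcal S$ has bounded modal rank. In this case $\mathrm{SAT}(\mathcal S)$ can be solved in time $g(v)\cdot|\phi|$ for a computable function $g$.
\item $\mathcal S$ contains $\mathcal A$, $\mathcal B$, $\mathcal C$ or $\mathcal D$. In this case $\mathrm{SAT}(\mathcal S)$ is NP-hard for formulae with one variable.
\end{enumerate}
None of the four classes can be left out of the statement.
\end{theorem}

\begin{proof}
The four classes have unbounded rank, so the cases exclude each other. If the rank is unbounded, Theorem~\ref{thm:minor} shows that $\mathcal S$ contains infinitely many trees of one family. Being minor-closed, it then contains the corresponding class. The complexity bounds are Theorem~\ref{thm:rank} and Lemmata~\ref{lem:np} and~\ref{lem:pspace}.

For the last assertion we check that none of the four classes contains another. In $\mathcal A$ no box has a diamond as a descendant, which excludes $B_2$, $C_2$ and $D_2$. In $\mathcal B$ and $\mathcal C$ no path has two diamonds, which excludes $A_2$ and $D_3$. In $\mathcal B$ only the root can have two children, which excludes $C_3$. In $\mathcal C$ the parents of all diamonds lie on one path, which excludes $B_3$. Finally, in $\mathcal D$ all boxes that have a box as a descendant lie on one path, which excludes $A_2$, $B_2$ and $C_2$. \qed
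\end{proof}

\section{Box Depth} \label{sec:depth}

The proof of Theorem~\ref{thm:rank} passes through Ramsey's theorem and gives a very large function $g$. For the box depth this step is not needed, and we can determine the height of the tower up to an additive constant, assuming P$\ne$NP.

\begin{theorem} \label{thm:bdup}
The satisfiability of an NNF formula $\phi$ with $v$ variables and box depth $b$ can be decided in time $f_v(2b+3)^{O(1)}\cdot|\phi|$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:merge} with $k=b+1$, $e=i+2b$ and $H=\{i,\ldots,e\}$. No node is rich, so we may take $X=\emptyset$. Thus $|T_i|\le f_v(2b+1)$ and $2^v|T_i|\le f_v(2b+2)$ for all $i$. Lemma~\ref{lem:alg} gives the running time. \qed
\end{proof}

In \cite{alm} the diamond dimension is used for satisfiability and the box dimension for validity. Each of them also works for the other problem.

\begin{corollary}
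Satisfiability in K is FPT when parameterized by $v$ and the box dimension. Validity in K is FPT when parameterized by $v$ and the diamond dimension.
\end{corollary}

\begin{proof}
A formula $\psi$ has at most $\dd(\psi)$ nested diamonds. Hence $\md_\Box(\phi)\le\dd(\overline\phi)$ and $\md_\Box(\overline\phi)\le\dd(\phi)$. \qed
\end{proof}

The factor $2$ in the height comes from the majority vote: a path that can lose $b$ votes needs $2b+1$ levels to be sure of winning. We show that the factor is necessary. As in \cite{frick,alm}, we encode large indices by shallow trees. The additional point is that each level of the encoding can be read with boxes alone or with diamonds alone. So the cost can be divided evenly between a formula and its negation.

\begin{theorem} \label{thm:bdlow}
Unless P=NP, satisfiability in K of NNF formulae with one variable and box depth $b\ge2$ cannot be decided in time $O(\tow(2b-4)+1)\cdot|\phi|^{O(1)}$.
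\end{theorem}

\begin{proof}
An \emph{$(r,s)$-code} of size $n$ consists of formulae $\alpha_1,\ldots,\alpha_n$ in the variable $p$, each with at most $r$ nested boxes and at most $s$ nested diamonds, and of states $y_1,\ldots,y_n$, such that $\alpha_j$ is true in $y_i$ if and only if $i=j$. The eight formulae $\lambda_0\land\Diamond(\lambda_1\land\Diamond\lambda_2)$ with $\lambda_i\in\{p,\neg p\}$, together with the corresponding paths, form a $(0,2)$-code.

Suppose we have an $(r,s)$-code of size $2m$, indexed by $\{1,\ldots,m\}\times\{0,1\}$. For $z\in\{0,1\}^m$ let $y_z$ be a new state with successors $y_{1,z_1},\ldots,y_{m,z_m}$. Each of the formulae
\[
\Box\bigvee_{j=1}^m\alpha_{j,z_j}\qquad\text{and}\qquad\bigwedge_{j=1}^m\Diamond\alpha_{j,z_j}
\]
is true in $y_{z'}$ exactly when $z'=z$. So we obtain, as we prefer, an $(r+1,s)$-code or an $(r,s+1)$-code of any size up to $2^m$.

Let $F$ be a CNF formula with $n>16$ variables, and let $r$ be least with $\tow(2r)\ge n$. Then $r\ge3$. Put $n_{2r-2}=n$ and $n_{h-1}=2\lceil\log_2n_h\rceil$ for $h=2r-2,\ldots,1$. By downward induction $n_h\le2\tow(h+2)+4$. Indeed, this bound is at most $4\tow(h+2)$, so it implies $n_{h-1}\le2(\tow(h+1)+2)$. In particular $n_0\le8$.

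Starting from the $(0,2)$-code, we build codes of sizes $n_1,\ldots,n_{2r-2}$, using a box in $r$ of the steps and diamonds in the other $r-2$. The result is an $(r,r)$-code of size $n$. All $n_h$ are at most $n$, each step multiplies the length of the formulae by $O(\log n)$, and $r=O(\log^*n)$. So the construction takes polynomial time.

Replace each literal $x_j$ of $F$ by $\Diamond\alpha_j$, and each literal $\neg x_j$ by its negation $\Box\overline{\alpha_j}$. Every state then determines an assignment. Every assignment arises from the state whose successors are the $y_j$ with $x_j$ true. Hence the new formula is satisfiable if and only if $F$ is. Its box depth $b$ is at most $r+1$, so $\tow(2b-4)\le\tow(2r-2)<n$. The assumed algorithm would thus decide $F$ in polynomial time. \qed
\end{proof}

Since $\mr(\phi)\le\md_\Box(\phi)$, the function $g$ in Theorem~\ref{thm:rank} cannot be elementary either, unless P=NP.

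\section{Box Width} \label{sec:width}

For the box width the dependence on the parameters is singly exponential. The same algorithm improves the bound of \cite{alm} for the modal width.

\begin{theorem} \label{thm:bwup}
The satisfiability in K of a formula $\phi$ with $v$ variables can be decided
\begin{enumerate}
\item in time $2^{v+b}|\phi|^{O(1)}$, if $\phi$ is in NNF and has box width $b$;
\item in time $2^v3^w|\phi|^{O(1)}$, if $\phi$ has modal width $w$, with negations allowed anywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the notation from the proof of Lemma~\ref{lem:alg}. In place of $T_i$ we compute a list $T_i'$ of $i$-profiles that includes all the maximal ones. For a set $Y$ of boxes on level $i$, let $Z_Y$ be the set of pairs in $V\times T'_{i+1}$ that support every box in $Y$. If $Z\subseteq V\times T'_{i+1}$ and $Y$ is the set of boxes in $\pi(Z)$, then $Z\subseteq Z_Y$ and $\pi(Z)\subseteq\pi(Z_Y)$. So we may let $T_i'$ consist of the at most $2^b$ profiles $\pi(Z_Y)$.

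To compute them, go once through the at most $2^{v+b}$ pairs. Let $E_Y$ be the set of pairs whose set of supported boxes is exactly $Y$, and compute $\pi(E_Y)$ for every $Y$. We have
\[
Z_Y=E_Y\cup\bigcup_{u\notin Y}Z_{Y\cup\{u\}},
\]
where $u$ ranges over the boxes on level $i$. The value of $\pi$ on a union is found by intersecting the sets of boxes and taking the union of the sets of diamonds. So all the $\pi(Z_Y)$ can be computed in order of decreasing $|Y|$, in polynomial time each. This proves the first part.

For the second part, put $\phi$ into NNF. The boxes on any one level are then covered by at most $w$ pairs $\{\Box\psi,\Box\overline\psi\}$. If $Y$ contains both members of such a pair, then $Z_Y=\emptyset$, because no state satisfies both bodies. There are at most $3^w$ other sets $Y$. We run the recurrence on these sets only and add $\pi(\emptyset)$ to the list. The lists then have length at most $3^w+1$. \qed
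\end{proof}

For the lower bounds we use the following consequence of SETH \cite{ip}: there is no $\delta>0$ such that the satisfiability of CNF formulae $F$ with $n$ variables can be decided in time $(2-\delta)^n|F|^{O(1)}$. Propositional formulae already show that the factor $2^v$ cannot then be improved.

\begin{theorem} \label{thm:bwlow}
Assume SETH and let $0<\varepsilon<1$. Even for formulae with one variable, satisfiability in K cannot be decided in time $(2-\varepsilon)^b|\phi|^{O(1)}$ for NNF formulae of box width $b$, nor in time $(3-\varepsilon)^w|\phi|^{O(1)}$ for arbitrary formulae of modal width $w$.
\end{theorem}

\begin{proof}
Let $F$ be a CNF formula on $x_1,\ldots,x_n$. For the first bound, replace each literal $x_j$ by $\Box^jp$ and each literal $\neg x_j$ by its negation $\Diamond^j\neg p$. Every assignment is realized by a path, so satisfiability is preserved. Each level has at most $n$ distinct boxes.

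For the second bound, put $\psi_j=\Diamond^{j-1}p$ for $j=1,\ldots,w$. Every state satisfies exactly one of
\[
\neg\Diamond\psi_j,\qquad\Diamond\psi_j\land\Box\psi_j,\qquad\Diamond\psi_j\land\neg\Box\psi_j,
\]
and we regard the choice as the $j$-th ternary digit of the state. All $3^w$ strings of digits occur. To see this, attach two disjoint paths of $w$ states to a root, and make $p$ true in the $j$-th state of neither path, of both, or of exactly one.

Fix $h$ so large that $m=\lfloor h\log_23\rfloor$ satisfies $(3-\varepsilon)^h<2^m$. Fix also a map from the strings of $h$ ternary digits onto $\{0,1\}^m$. Divide the variables of $F$ into $\lceil n/m\rceil$ blocks of size at most $m$, and represent each block by its own $h$ digits through this map. Thus $w=h\lceil n/m\rceil$. Each variable becomes a Boolean combination, of constant size, of formulae $\Box\psi_j$ and $\Diamond\psi_j$. The resulting formula is satisfiable if and only if $F$ is. All its bodies are among $\psi_1,\ldots,\psi_w$, so its modal width is at most $w$. Finally, $(3-\varepsilon)^w=O((2-\delta)^n)$ for some $\delta>0$. \qed
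\end{proof}

\section{Conclusions and Open Problems}

Assuming P$\ne$NP, we have determined the minor-closed classes of skeletons on which satisfiability in K is FPT in the number of variables. They are the classes of bounded modal rank, and one algorithm solves all of them. In this setting the rank plays the part that treewidth plays for graphs, and the four families of trees play the part of the grids. Exchanging boxes and diamonds gives the corresponding results for validity.

Several questions remain. Among the hard classes some are NP-complete and some are PSPACE-complete, and we do not know where the border lies or whether other complexities occur. The tower in Theorem~\ref{thm:rank} has the height of a Ramsey number, while our lower bound on its height is only linear in the rank. Finally, skeletons ignore the Boolean connectives. A classification that also records the positions of $\land$ and $\lor$ would treat the diamond dimension directly, and it would have to account for Horn-like fragments as well.

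\end{document}
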